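# The Price of Mean Variation in Sparse High-Dimensional Long-Run Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how an unknown time-varying mean interacts with sparsity when a long-run covariance matrix is estimated in operator norm. With $s$ nonzero off-diagonal entries per row, existing bounds multiply the entrywise error caused by the mean by $s$. Suppose that the autocovariances decay like $|h|^{-q-1}$ and that each mean path has mean-square smoothness $\beta$, and put $\zeta=q/(q+2\beta+1)$. We show that the minimax multiplier is $\sqrt s$, $\sqrt{s\log(es)}$ or $s^{\zeta}$, according as $q$ is below, equal to or above $2\beta+1$. Among estimators that compute each entry from the two series concerned, the best multiplier is $s^{(1+\zeta)/2}$, and a thresholded difference-based estimator attains it. The minimax rate is attained by a new estimator that gives each singular direction of a sparse test matrix its own bandwidth. Both rates are sharp up to constants.

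## 1 Introduction

Suppose that we observe a $p$-dimensional series $X_t=\mu_t+Z_t$, $t=1,\dots,n$, with an unknown deterministic mean $\mu_t$ and centered stationary noise $Z_t$. Inference about the mean is calibrated by the long-run covariance matrix
$$
V=\sum_{h\in\mathbb Z}\Gamma_h,\qquad \Gamma_h=\mathbb E(Z_0Z_h^\top).
$$
Movements of the mean and serial correlation of the noise both appear at low frequencies, so either can be mistaken for the other.

For a single series this confusion has been studied in detail. Wang, Brown, Cai and Levine (2008) found the minimax effect of a rough mean on variance estimation with independent errors. For dependent errors, Chan (2022) gave a general theory of difference-based long-run variance estimators. Sparsity plays no part in these results.

In high dimensions the usual remedy is thresholding (Bickel and Levina, 2008). Cai and Zhou (2012) proved that it is minimax in operator norm for independent data. Sun, Li, Kuceyeski and Basu (2018) and Baek, Düker and Pipiras (2023) obtained upper bounds for thresholded spectral density and long-run covariance matrices. These papers, however, take the mean to be constant.

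Two papers come closer to our setting. Chen, Wang and Wu (2022) estimated $V$ entry by entry in the presence of breaks. Liu, Song and Feng (2026) thresholded Chan's estimator and obtained an operator-norm bound that is explicit in sparsity and mean variation. For exactly sparse matrices their bound is $s$ times an entrywise rate. It leaves open whether the mean can really do that much harm, and whether working entry by entry is still optimal when the mean moves.

We answer both questions. Let $\tau$ measure the size of the mean variation, as in Assumption 2.2 below. The part of the operator-norm error that is due to the mean is as follows.

| | Error due to the mean |
|---|---|
| Bound of Liu, Song and Feng, with the best bandwidth | $s\,\tau^\zeta$ |
| Best entrywise estimator (Theorem 2.1) | $s^{(1+\zeta)/2}\,\tau^\zeta$ |
| Best estimator, $\zeta\ne1/2$ (Theorem 2.2) | $s^{\max(1/2,\,\zeta)}\,\tau^\zeta$ |
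| Best estimator, $\zeta=1/2$ (Theorem 2.2) | $\sqrt{s\log(es)\,\tau}$ |

Three features of these results appear to be new. First, the minimax rate changes form at $q=2\beta+1$. The least favorable matrices are expanders below this point, blocks above it, and superpositions of the two at the point itself. Second, a moving mean destroys the optimality of entrywise estimation, and the loss is polynomial in $s$. Third, the loss can be recovered from the same difference-based statistics by using several bandwidths at once.

Section 2 presents the estimators and their rates, and Section 3 concludes. Appendix A proves the upper bounds, Appendix B the lower bounds, and Appendix C the corollaries.

## 2 Methods

### 2.1 Difference-based pilot estimators

We write $\|\cdot\|_2$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Fix $q\ge1$, $\beta\in(0,1)$ and $K_\varepsilon,K_A\ge2$. The constants $c,C,n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on these four numbers.

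**Assumption 2.1 (Linear noise).** We have $Z_t=\sum_{h\ge0}A_h\varepsilon_{t-h}$ with $\|A_h\|_2\le K_A(1+h)^{-q-1}$. The $\varepsilon_t\in\mathbb R^p$ are i.i.d., and their coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $K_\varepsilon$.

**Assumption 2.2 (Mean variation).** For every coordinate $i$ and every $1\le h<n$,
$$
\frac1n\sum_{t=h+1}^n(\mu_{t,i}-\mu_{t-h,i})^2\le\tau h^{2\beta}.
$$

**Assumption 2.3 (Row sparsity).** Each row of $V$ has at most $s$ nonzero off-diagonal entries.

The integer $s\ge1$ and the number $\tau\ge0$ may vary with $n$ and $p$. Assumption 2.1 is the linear-process model of Liu, Song and Feng, with the decay exponent written as $q+1$. It gives $\|\Gamma_h\|_2\le C(1+|h|)^{-q-1}$ and $\|V\|_2\le C_0:=4K_A^2$. Section 2.3 relates Assumption 2.2 to their mean classes. Put
$$
\omega=2\beta+1,\qquad \zeta=\frac q{q+\omega},\qquad \gamma=\frac q{2q+1},\qquad \rho=\sqrt s\Big(\frac{s\log p}n\Big)^{\gamma}.
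$$

For an integer bandwidth $\ell\ge1$, define
$$
D_t=\frac{X_t-X_{t-2\ell}}{\sqrt2},\qquad 
\widehat V_\ell=\frac1n\sum_{\substack{2\ell<t,u\le n\\|t-u|<\ell}}D_tD_u^\top .
$$
This is Chan's estimator in symmetric form, with first-order differences and a rectangular kernel. We set $\widehat V_0=0$.

**Proposition 2.1 (Linear functionals of the pilot).** Suppose that Assumptions 2.1 and 2.2 hold, $n\ge8$ and $1\le\ell\le n^{1/(2q+1)}$. There is a deterministic symmetric matrix $B_\ell$ with $\|B_\ell\|_2\le C\ell^{-q}$ and the following property. Let $W$ be a fixed matrix with at most $k$ nonzero rows and at most $k'$ nonzero columns, where $k\le k'$. For every $x\ge1$, with probability at least $1-4e^{-x}$,
$$
|\langle W,\widehat V_\ell-V-B_\ell\rangle|\lesssim \|W\|_F\sqrt{\frac{\ell x}n}
+\|W\|_2\Big\{\frac{\ell x}n+\sqrt{kk'}\,\tau\ell^\omega+\sqrt{k'\tau\ell^\omega\,\frac{\ell x}n}\Big\}.\tag{1}
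$$

The two biases act through different norms of $W$. The smoothing bias is $\ell^{-q}$ times the *sum* of its singular values. The mean bias is $\sqrt{kk'}\tau\ell^\omega$ times only the *largest* one.

### 2.2 Sparse estimators

Let $\mathcal R=\inf_{\widehat V}\sup\mathbb E\|\widehat V-V\|_2$, where the supremum is over all models satisfying Assumptions 2.1–2.3.

**Definition 2.1 (Entrywise estimator).** An estimator is *entrywise* if each $\widehat V_{ij}$ is a measurable function of $(X_{t,i},X_{t,j})_{t\le n}$. The function may depend on $i$, $j$ and all parameters of the class. Let $\mathcal R^{\rm ent}$ be the minimax risk over entrywise estimators.

This covers every thresholding rule applied to any kernel, difference-based or robust pairwise pilot, provided that the tuning parameters are deterministic or computed from the pair.

**Theorem 2.1 (Optimal entrywise rate).** Suppose that $n\ge n_0$ and $\log p\le n\le p$. Then
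$$
\mathcal R^{\rm ent}\asymp 1\wedge r_{\rm e},\qquad r_{\rm e}=\rho+s^{(1+\zeta)/2}\tau^\zeta .
$$
When $r_{\rm e}\le1$, the rate is attained as follows. Take $\ell=\lfloor(\sqrt s/r_{\rm e})^{1/q}\rfloor$, apply hard or soft thresholding to $\widehat V_\ell$ at level $\lambda=C_\lambda r_{\rm e}/s$ with $C_\lambda$ a large constant, and clip the entries to $[-C_0,C_0]$.

To do better we use the asymmetry in (1). A sparse test matrix has few large singular values. Those directions tolerate a short bandwidth, which protects them from the mean, and the remaining directions can be given a long one.

For $1\le k\le k'\le p$, let $\mathcal W_{k,k'}$ consist of the $p\times p$ matrices with entries in $\{0,\pm1\}$ that have at most $k$ nonzero rows, at most $k'$ nonzero columns, and at most $3s$ nonzero entries in each row and column. Put
$$
\eta=\sqrt{k'/k},\qquad \ell_*=\Big(\frac n{s\log p}\Big)^{1/(2q+1)},\qquad 
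\Lambda=\begin{cases}\log(es),&q=\omega,\\ 1,&q\ne\omega.\end{cases}
$$

**Definition 2.2 (Split-bandwidth estimator).** For $W\in\mathcal W_{k,k'}$, fix a singular value decomposition $W=\sum_j\varsigma_ju_jv_j^\top$ with all $\varsigma_j>0$, and let $y_j=\max(1,\varsigma_j^2/s)$. Let $\ell_j$ be the largest element of $\{0,1,2,4,8,\dots\}$ not exceeding
$$
\min\{\ell_*,\ (\Lambda\eta\tau y_j)^{-1/(q+\omega)}\},
$$
and set $\widehat T_{k,k'}(W)=\sum_j\varsigma_j\,u_j^\top\widehat V_{\ell_j}v_j$. The estimator $\widehat V^{\rm split}$ minimizes
$$
\max_{k\le k'}\ \max_{W\in\mathcal W_{k,k'}}\frac{|\widehat T_{k,k'}(W)-\langle W,\Theta\rangle|}{k\,\eta^{(1+\zeta)/2}}\tag{2}
$$
over the symmetric matrices $\Theta$ that satisfy Assumption 2.3 and $\|\Theta\|_2\le C_0$.

The last step is a minimum-distance fit in the manner of Yatracos (1985).

**Theorem 2.2 (Minimax rate).** Suppose that $n\ge n_0$ and $\log p\le n\le p$. Then
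$$
\mathcal R\asymp1\wedge\{\rho+\phi(s)\tau^\zeta\},\qquad 
\phi(s)=\begin{cases}\sqrt s,&q<2\beta+1,\\ \sqrt{s\log(es)},&q=2\beta+1,\\ s^{\zeta},&q>2\beta+1,\end{cases}
$$
and $\widehat V^{\rm split}$ attains this rate.

The term $\rho$ is the sampling error, which is present even for a constant mean and is the same in both theorems. The gap between them comes entirely from the mean terms, whose ratio is $s^{\min(\zeta,1-\zeta)/2}$ when $\zeta\ne1/2$. Both lower bounds hold already for Gaussian noise.

**Corollary 2.1 (Weak row sparsity).** Let $r(s)$ denote the rate in Theorem 2.2. Replace Assumption 2.3 by $\max_i\sum_{j\ne i}|V_{ij}|^\alpha\le c_{n,p}$, where $\alpha\in(0,1)$ and $c_{n,p}\ge1$. Then the minimax rate is $r(s_*)$, where $s_*$ is the largest integer $s$ with $s^{1-\alpha}r(s)^\alpha\le c_{n,p}$.

### 2.3 Discussion of means

Assumption 2.2 contains the mean classes of Liu, Song and Feng.

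- Bounded piecewise $\beta$-Hölder paths with $J$ jumps satisfy it with $\tau\asymp\{(1+J)/n\}^{2\beta}$ when $\beta\le1/2$. Smoother pieces are covered by taking $\beta=1/2$.
- Paths bounded by $M_\mu$, with total variation at most $V_\mu$, satisfy it with $\beta=1/2$ and $\tau=2M_\mu V_\mu/n$.

Our upper bounds therefore apply to these classes, even if the jump times differ between coordinates. We do not claim sharpness in $J$ or $V_\mu$. For Hölder paths, the lower bound survives up to a logarithm.

**Corollary 2.2 (Hölder means).** In Theorem 2.2, replace Assumption 2.2 by $\mu_{t,i}=\mu_i(t/n)$, where $|\mu_i|\le1$ and $|\mu_i(u)-\mu_i(v)|\le|u-v|^\beta$. Then
$$
1\wedge\{\rho+\phi(s)(n^{2\beta}\log n)^{-\zeta}\}\lesssim\mathcal R\lesssim1\wedge\{\rho+\phi(s)n^{-2\beta\zeta}\}.
$$

To illustrate the two theorems, take $p=n$, $q=2$, $\beta=1/4$ and $\tau=n^{-1/2}$. The bound $s\tau^\zeta$ tends to zero only for $s=o(n^{2/7})$. A uniformly consistent entrywise estimator exists if and only if $s=o(n^{4/11})$. A uniformly consistent estimator exists if and only if $s=o\{(n/\log n)^{4/9}\}$. At $s\asymp n^{1/3}$, the best entrywise rate is $n^{-1/42}$ and the minimax rate is $n^{-2/21}$.

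## 3 Conclusion

We have found the operator-norm cost of mean variation in sparse long-run covariance estimation, both for entrywise estimators and for arbitrary ones. Thresholding a difference-based pilot is optimal in the first class once the bandwidth reflects the sparsity. It is polynomially suboptimal in the second class when the mean term dominates.

Two questions remain. The criterion (2) involves an exhaustive search, and we do not know whether its rate can be reached in polynomial time. Our tuning also uses $q$, $\beta$, $\tau$ and $s$, and adaptation to these parameters is open.

## Appendix A: Proofs of the upper bounds

### A.1 Proof of Proposition 2.1

Stack the rows $D_t^\top$ into a matrix $M+U$, where $M$ comes from the mean and $U$ from the noise. Let $H_{tu}=\mathbf 1\{|t-u|<\ell\}$. Then $n\widehat V_\ell=(M+U)^\top H(M+U)$, with $\|H\|_2\le2\ell$ and $\|H\|_F^2\le2n\ell$. Define
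$$
B_\ell=\frac{\mathbb E\,U^\top HU}n-V=\sum_{|h|<\ell}\Big(1-\frac{2\ell+|h|}n\Big)\Big(\Gamma_h-\frac{\Gamma_{h+2\ell}+\Gamma_{h-2\ell}}2\Big)-V .
$$
The decay of $\Gamma_h$ gives $\|B_\ell\|_2\lesssim\ell^{-q}+\ell/n\lesssim\ell^{-q}$.

Let $\xi$ have independent centered sub-Gaussian coordinates. Each of the bounds
$$
|\xi^\top Q\xi-\mathbb E\xi^\top Q\xi|\lesssim\|Q\|_F\sqrt x+\|Q\|_2x,\qquad |v^\top\xi|\lesssim\|v\|_2\sqrt x
$$
holds with probability at least $1-2e^{-x}$. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Now $\operatorname{vec}U$ is the image of the innovations under a linear map of norm at most $\sqrt2\sum_h\|A_h\|_2$. Truncating the filter and passing to the limit, we see that both bounds hold for $\xi=\operatorname{vec}U$.

Taking $Q=W\otimes H/n$ gives the first two terms of (1). Let $S$ and $T$ index the nonzero rows and columns of $W$, and let $M_S,M_T$ be the corresponding columns of $M$. By Assumption 2.2, each column of $M$ has squared norm at most $Cn\tau\ell^{2\beta}$. Hence
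$$
n^{-1}|\langle W,M^\top HM\rangle|\le n^{-1}\|W\|_2\|H\|_2\|M_S\|_F\|M_T\|_F\lesssim\|W\|_2\sqrt{kk'}\,\tau\ell^\omega .
$$
The cross terms equal $n^{-1}\langle HM(W+W^\top),U\rangle$. Since $\|HM(W+W^\top)\|_F\lesssim\ell\|W\|_2(k'n\tau\ell^{2\beta})^{1/2}$, the linear bound gives the last term of (1). ∎

### A.2 Proof of the upper bound in Theorem 2.1

If $r_{\rm e}>1$, use the zero matrix. Otherwise put $b=r_{\rm e}/\sqrt s$, so that $\ell=\lfloor b^{-1/q}\rfloor\ge1$. Note that
$$
\ell_*^{-q}=\rho/\sqrt s,\qquad \ell_*\log p/n=(\rho/s)^2.\tag{3}
$$
In particular $\ell\le\ell_*$. Since $b\ge(\sqrt s\tau)^\zeta$ and $1/\zeta=1+\omega/q$, we also have $\tau\ell^\omega\le b/\sqrt s=r_{\rm e}/s$.

Apply (1) to each $W=e_ie_j^\top$ with $x=4\log p$. With probability at least $1-4p^{-2}$, every entry of $\widehat V_\ell-V-B_\ell$ is at most $\lambda/2$ in absolute value. On this event, fix a row $i$ and let
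$$
\mathcal S=\{i\}\cup\{j:V_{ij}\ne0\ \text{or}\ |(B_\ell)_{ij}|\ge\lambda/2\}.
$$
Each row of $B_\ell$ has Euclidean norm at most $Cb$, so $|\mathcal S|\le1+s+Cb^2/\lambda^2\lesssim s$. Outside $\mathcal S$, both the estimate and $V_{ij}$ vanish. On $\mathcal S$, the absolute errors sum to at most $\frac32\lambda|\mathcal S|+Cb\sqrt{|\mathcal S|}\lesssim r_{\rm e}$, and clipping can only reduce them.

The error matrix is symmetric, so its operator norm is at most $Cr_{\rm e}$. The exceptional event adds at most $2C_0p\cdot4p^{-2}\lesssim\rho$ to the risk. ∎

### A.3 Proof of the upper bound in Theorem 2.2

Put $r=\rho+\phi(s)\tau^\zeta$. The loss never exceeds $2C_0$, so we may assume $r\le1$.

**Step 1: one test matrix.** A matrix $W\in\mathcal W_{k,k'}$ has rank at most $k$, $\|W\|_F^2\le3sk$ and $\|W\|_2\le3s$. Therefore
$$
1\le y_j\le9s,\qquad \varsigma_j\le\sqrt{sy_j},\qquad \sum_jy_j\le4k .
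$$
With $B_0=-V$, we have $\|B_{\ell_j}\|_2\lesssim\ell_*^{-q}+(\Lambda\eta\tau y_j)^\zeta$, including when $\ell_j=0$. By (3), the smoothing bias satisfies
$$
\sum_j\varsigma_j\|B_{\ell_j}\|_2\lesssim k\rho+\sqrt s(\Lambda\eta\tau)^\zeta\sum_jy_j^{1/2+\zeta}\lesssim k\rho+k\eta^\zeta\phi(s)\tau^\zeta .\tag{4}
$$
Here we used $y_j^{1/2+\zeta}\le y_j(9s)^{(\zeta-1/2)_+}$.

For each bandwidth $\ell\ge1$ that occurs, let $W_\ell=\sum_{j:\ell_j=\ell}\varsigma_ju_jv_j^\top$, and let $\bar y_\ell$ be the largest $y_j$ in this sum. The matrix $W_\ell$ has at most $k$ nonzero rows and $k'$ nonzero columns. The choice of bandwidth gives
$$
m_\ell:=\|W_\ell\|_2\,\eta\tau\ell^\omega\le\sqrt s\,(\eta\tau)^\zeta\Lambda^{\zeta-1}\bar y_\ell^{\,\zeta-1/2}.
$$
As $y_j$ ranges over a dyadic interval, $\ell_j$ takes at most two values. Each dyadic interval thus contains at most two of the $\bar y_\ell$. It follows that $\sum_\ell\bar y_\ell^{\,\zeta-1/2}$ is at most $C$, $C\log(es)$ or $Cs^{\zeta-1/2}$ in the three cases, and
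$$
\sum_\ell m_\ell\lesssim\eta^\zeta\phi(s)\tau^\zeta .\tag{5}
$$

Apply (1) to each $W_\ell$ with $x=13sk\log p$. The bandwidths are powers of two not exceeding $\ell_*$, so (3) gives
$$
\sum_\ell\|W_\ell\|_F\sqrt{\ell x/n}\lesssim k\rho,\qquad \sum_\ell\|W_\ell\|_2\,\ell x/n\lesssim k\rho^2 .
$$
The third terms in (1) sum to $k\sum_\ell m_\ell$. By Cauchy–Schwarz and (5), the fourth terms satisfy
$$
\sum_\ell\big(k\eta\,m_\ell\big)^{1/2}\big(\|W_\ell\|_2\,\ell x/n\big)^{1/2}\lesssim k\rho\,\sqrt r\,\eta^{(1+\zeta)/2}.
$$
Combining these bounds with (4) and (5), we obtain
$$
|\widehat T_{k,k'}(W)-\langle W,V\rangle|\lesssim r\,k\,\eta^{(1+\zeta)/2}.\tag{6}
$$

**Step 2: all test matrices.** We have $|\mathcal W_{k,k'}|\le(2p^2+1)^{3sk}\le p^{9sk}$. There are at most $p$ bandwidths and $p^2$ pairs $(k,k')$. Hence (6) holds for all test matrices with probability at least $1-4/p$. The exceptional event adds $O(1/p)=O(\rho)$ to the risk.

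On the good event, since $V$ is feasible in (2), the error $\Delta=\widehat V^{\rm split}-V$ satisfies
$$
|\langle W,\Delta\rangle|\lesssim r\sqrt{kk'}\,(k/k')^{(1-\zeta)/4}\qquad\text{for all }W\in\mathcal W_{k,k'}.\tag{7}
$$

**Step 3: the operator norm.** We use a dyadic decomposition, as in Bilu and Linial (2006). The decaying factor in (7) prevents a logarithmic loss.

Let $u$ be a unit vector, and rank its coordinates by decreasing absolute value. Let $S_\nu$ contain the indices with rank in $[2^\nu,2^{\nu+1})$, and put $z_\nu=2^{\nu/2}\max_{i\in S_\nu}|u_i|$. For $\nu\ge1$ we have $z_\nu^2\le2\sum_{i\in S_{\nu-1}}u_i^2$, so $\sum_\nu z_\nu^2\le3$.

The matrix $\Delta$ is symmetric, with at most $3s$ nonzero entries per row. For $\nu\le\nu'$, its sign pattern restricted to $S_\nu\times S_{\nu'}$ therefore lies in $\mathcal W_{2^\nu,2^{\nu'}}$. By (7),
$$
|u^\top\Delta u|\le2\sum_{\nu\le\nu'}\frac{z_\nu z_{\nu'}}{2^{(\nu+\nu')/2}}\sum_{i\in S_\nu,\,j\in S_{\nu'}}|\Delta_{ij}|
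\lesssim r\sum_{\nu\le\nu'}z_\nu z_{\nu'}2^{-(\nu'-\nu)(1-\zeta)/4}\lesssim r .\qquad∎
$$

## Appendix B: Proofs of the lower bounds

We use a random mean to conceal a change in the noise. For scalar variances this device appears in Wang, Brown, Cai and Levine (2008).

### B.1 Two auxiliary lemmas

For $b\in(0,1]$, put
$$
\ell(b)=\lfloor b^{-1/q}\rfloor,\qquad f_b(h)=\frac{(\ell(b)-|h|)_+}{\ell(b)^2},\qquad w_b=f_b*f_b,\qquad g(b)=\tau b^{-\omega/q}=\tau b^{1-1/\zeta}.
$$
The even sequence $w_b$ sums to one, lies between $0$ and $1/\ell(b)$, and vanishes for $|h|>2\ell(b)-2$. Its Fourier transform takes values in $[0,1]$. Also $w_1(h)=\mathbf 1\{h=0\}$.

Call a finite family $(b_\nu)$ in $[n^{-2q/5},1]$ *admissible* if each interval $(2^{-j-1},2^{-j}]$ contains at most two of its members.

**Lemma B.1 (Realizing noise and mean).** There is $\kappa_0>0$ such that the following hold for $n\ge n_0$ and every admissible family.

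(i) Let $M_\nu$ be symmetric with $\|M_\nu\|_2\le\kappa_0b_\nu$. Then $w_1(h)I+\sum_\nu w_{b_\nu}(h)M_\nu$ is the autocovariance of a Gaussian process satisfying Assumption 2.1, with $V=I+\sum_\nu M_\nu$.

(ii) Let $\Sigma_\nu\succeq0$ be supported on the first $n$ coordinates, with diagonal entries at most $\kappa_0g(b_\nu)$. Then the centered Gaussian process with autocovariance $\sum_\nu w_{b_\nu}(h)\Sigma_\nu$ satisfies Assumption 2.2 with probability at least $1-\exp(-n^{3/5}/3)$.

*Proof.* (i) We use the standard Wiener–Hopf factorization by contraction. For matrix sequences, put $\|Y\|_\star=\sup_h(1+|h|)^{q+1}\|Y_h\|_2$ and $Y^\sharp_h=Y_{-h}^\top$. Since $q+1>1$, we have $\|Y*Y'\|_\star\le C\|Y\|_\star\|Y'\|_\star$.

Let $\Xi_h=\sum_\nu w_{b_\nu}(h)M_\nu$. Only indices with $b_\nu\le\{2/(1+|h|)\}^q$ contribute, each with norm at most $2\kappa_0b_\nu^{1+1/q}$. A geometric sum gives $\|\Xi\|_\star\le C\kappa_0$.

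Let $\Pi$ keep positive lags, halve lag zero and delete negative lags. For small $\kappa_0$, the map $Y\mapsto\Pi(\Xi-Y*Y^\sharp)$ is a contraction of the ball of radius $2\|\Xi\|_\star\le1$. Its fixed point satisfies $Y+Y^\sharp+Y*Y^\sharp=\Xi$. The causal filter $A=w_1I+Y$ then has $A*A^\sharp=w_1I+\Xi$ and $\|A\|_\star\le2$.

(ii) Write the process as a sum of independent components indexed by $\nu$. One coordinate of one component has the form $y=f_b*\xi$, where the $\xi_t$ are i.i.d. $N(0,\sigma^2)$. Here $\sigma^2\le\kappa_0\tau(2\ell)^\omega$ and $\ell=\ell(b)\le n^{2/5}$.

The variables $y_t$ have variance at most $\sigma^2/\ell$, and their covariance matrix has norm at most $\sigma^2$. For the increments $\nabla y_t$, the corresponding bounds are $2\sigma^2/\ell^3$ and $4\sigma^2/\ell^2$. By Gaussian concentration of the norm, with probability at least $1-2e^{-n/(2\ell)}$,
$$
\|y\|_2\le2\sigma\sqrt{n/\ell},\qquad \|\nabla y\|_2\le4\sigma\sqrt{n/\ell^3}.
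$$
The vector of lag-$h$ differences of $y$ then has norm at most $C\sqrt{\kappa_0n\tau}\,\ell^\beta\min(1,h/\ell)$. Since $0<\beta<1$, the sum of these bounds over an admissible family is at most $C\sqrt{\kappa_0n\tau}\,h^\beta$. Take $\kappa_0$ small, and use a union bound over $n$ coordinates and $O(\log n)$ components. ∎

Let $J_m$ be the $m\times m$ matrix of ones. For an $m\times m$ matrix $N$ whose row and column sums all equal $d$, write $\bar N=(d/m)J_m$ and $\widetilde N=N-\bar N$.

**Lemma B.2 (Bipartite expanders).** There are absolute constants $C_1,m_0$ with the following property. Let $m\ge m_0$ and $1\le d\le\sqrt m$, and let $N$ be a sum of $d$ independent uniform $m\times m$ permutation matrices. With probability at least $1/2$, the matrix $N$ is *good*, meaning that $\|\widetilde N\|_2\le C_1\sqrt d$ and $\max_{i,j}N_{ij}\le4$.

*Proof.* The case $d=1$ is trivial. For $d\ge2$, Dumitriu, Johnson, Pal and Paquette (2013, Theorem 24) show that $\|\widetilde N+\widetilde N^\top\|_2\le40000\sqrt{2d-1}$ with probability at least $1-C/m$, for an absolute constant $C$. Hence $\mathbb E\|\widetilde N+\widetilde N^\top\|_2\lesssim\sqrt d$.

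Let $P$ be a further independent uniform permutation matrix. From
$$
\mathbb E P_{ij}P_{kl}=m^{-2}+(m-1)^{-1}(\delta_{ik}-1/m)(\delta_{jl}-1/m)
$$
we get $\mathbb E_P(P\widetilde NP)=\widetilde N^\top/(m-1)$. Choose unit vectors with $u^\top\widetilde Nv=\|\widetilde N\|_2$. Then
$$
\mathbb E_P\,u^\top(\widetilde NP+P^\top\widetilde N^\top)P^\top v=\frac m{m-1}\|\widetilde N\|_2 .
$$
Since $\widetilde NP$ has the law of $\widetilde N$, this gives $\mathbb E\|\widetilde N\|_2\le\mathbb E\|\widetilde N+\widetilde N^\top\|_2\lesssim\sqrt d$. Finally, $\mathbb P(\max N_{ij}\ge5)\le m^2(d/m)^5\le m^{-1/2}$. Markov's inequality completes the proof. ∎

### B.2 Reductions

Both minimax risks are nondecreasing in $s$ and $\tau$, and $\mathcal R^{\rm ent}\ge\mathcal R$. Section B.5 proves that $\mathcal R\gtrsim\rho$ when $\rho\le1$. If $\rho>1$, we can decrease $s$ until $\rho\in[1/2,1]$, and both lower bounds follow.

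We may therefore assume $\rho\le1$, which implies
$$
s\le n^{2q/(4q+1)}.\tag{8}
$$
In Sections B.3 and B.4 we may also assume that the relevant mean term lies in $[\rho,1]$. If it is smaller, Section B.5 suffices. If it is larger, we decrease $\tau$.

For an $m\times m$ matrix $Q$, write
$$
\mathsf S(Q)=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.
$$
Matrices of size $2m$ are padded with zeros to size $p$, and the subscript $12$ denotes the position of the block $Q$. Random means are centered, Gaussian and independent of the noise. The constant $\kappa>0$ is taken sufficiently small.

### B.3 Proof of the mean term in Theorem 2.2

Let $m$ be the power of two in $(n/4,n/2]$. By (8), $s^2\le m$ for large $n$. Choose a set $\mathcal K$ of block sizes:

- if $\zeta<1/2$, let $\mathcal K=\{1\}$;
- if $\zeta=1/2$, let $\mathcal K=\{1,4,16,\dots\}\cap[1,\sqrt s]$;
- if $\zeta>1/2$, let $\mathcal K$ contain only the largest power of two not exceeding $s$.

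For $k\in\mathcal K$, put $d_k=\lfloor s/(k|\mathcal K|)\rfloor\ge1$ and $b_k=(k\tau)^\zeta$. Then $g(b_k)=b_k/k$. Lemma B.2 provides a good matrix $N_k$ of size $m/k$ and degree $d_k$. Define
$$
Q=\kappa\sum_{k\in\mathcal K}\frac{b_k}{k\sqrt{d_k}}\,N_k\otimes J_k,\qquad b_0=\sum_{k\in\mathcal K}b_k\sqrt{d_k}.
$$
Each row and column of the nonnegative matrix $Q$ has at most $\sum_k kd_k\le s$ nonzero entries and sums to $\kappa b_0$. Hence $\|Q\|_2=\kappa b_0$. In each of the three cases,
$$
c\,\phi(s)\tau^\zeta\le b_0\le\phi(s)\tau^\zeta\le1 .
$$
Since $\phi(s)\tau^\zeta\ge\rho$, every $b_k$ is at least $cn^{-\gamma}/\sqrt{\log n}$. As $\gamma\le q/3$, the family $(b_k)_{k\in\mathcal K\cup\{0\}}$ is admissible.

Split $\mathsf S(Q)=M_0+\sum_{k\in\mathcal K}M_k$, where
$$
M_0=\frac{\kappa b_0}m\mathsf S(J_m),\qquad M_k=\frac{\kappa b_k}{k\sqrt{d_k}}\,\mathsf S(\widetilde N_k)\otimes J_k .
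$$
Write $M^+$ and $M^-$ for the positive and negative parts of a symmetric matrix, and $|M|=M^++M^-$. We have $|\mathsf S(\widetilde N_k)\otimes J_k|=|\mathsf S(\widetilde N_k)|\otimes J_k$. Thus, for $k\in\mathcal K$,
$$
\|M_k\|_2\le C_1\kappa b_k,\qquad \max_i|M_k|_{ii}\le C_1\kappa b_k/k=C_1\kappa g(b_k).
$$
For $M_0$, note that $\zeta>1/4$ gives $\phi(s)^{1/\zeta}\le s^2\le m$, and so $g(b_0)\ge b_0/m$. Hence $\|M_0\|_2=\kappa b_0$ and $\max_i|M_0|_{ii}=\kappa b_0/m\le\kappa g(b_0)$.

Consider two experiments, with sums taken over $k\in\mathcal K\cup\{0\}$.

| Noise autocovariance | Mean autocovariance | $V$ |
|---|---|---|
| $w_1I$ | $\sum_kw_{b_k}M_k^+$ | $I$ |
| $w_1I+\sum_kw_{b_k}M_k$ | $\sum_kw_{b_k}M_k^-$ | $I+\mathsf S(Q)$ |

By Lemma B.1, both satisfy Assumptions 2.1–2.3, except on an event for the mean of probability $o(1)$. The observations have exactly the same Gaussian law in the two experiments, while the targets are $\kappa b_0$ apart. In at least one experiment, any estimator therefore errs by at least $\kappa b_0/2$ with probability at least $1/2$. Thus
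$$
\mathcal R\ge\{1/2-o(1)\}\kappa b_0/2\gtrsim\phi(s)\tau^\zeta .\qquad∎
$$

### B.4 Proof of the mean term in Theorem 2.1

Keep the same $m$, and put
$$
b=(\sqrt s\tau)^\zeta,\qquad \theta=\sqrt s\,b=s^{(1+\zeta)/2}\tau^\zeta\in[\rho,1],\qquad a=\kappa b/\sqrt s=\kappa g(b).
$$
The family $(b,\theta)$ is admissible. By (8) and $\omega\le2q+1$, we have $g(\theta)=\theta s^{-(2q+\omega)/(2q)}\ge\theta/n$. Hence $as/m\le4\kappa g(\theta)$.

**Step 1: experiments with matching pairs.** For $|z|\le4$, let
$$
\mathsf C(z)=\begin{pmatrix}4J_m&zJ_m\\ zJ_m&4J_m\end{pmatrix}\succeq0 .
$$
For a good $N$ of size $m$ and degree $s$, let $\mathbb P_N$ be the experiment with autocovariances
$$
\text{noise: }\ w_1I+aw_b\,\mathsf S(\widetilde N)+aw_\theta\,\mathsf S(\bar N),\qquad 
\text{mean: }\ aw_b\,\mathsf C(s/m)+\frac{as}{4m}w_\theta\,\mathsf C(-4).
$$
Here $V=I+a\mathsf S(N)$. For $z\in\{0,\dots,4\}$, let $\mathbb P_z$ be the experiment with autocovariances
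$$
\text{noise: }\ w_1I,\qquad \text{mean: }\ aw_b\,\mathsf C(z)+\frac{as}{4m}w_\theta\,\mathsf C(0).
$$
Here $V=I$. Lemma B.1 applies to all of these experiments.

In every experiment, each of the first $2m$ observed series has autocovariance $w_1+4aw_b+(as/m)w_\theta$. For $i,j\le m$, the cross-covariance of series $i$ and $m+j$ is $aN_{ij}w_b$ under $\mathbb P_N$ and $azw_b$ under $\mathbb P_z$. This pair of series therefore has the same law under $\mathbb P_N$ as under $\mathbb P_z$ with $z=N_{ij}$.

**Step 2: truncation.** Let $\widehat V$ be entrywise with maximal risk $\bar r$. We need a bounded version of it, because the random mean may violate Assumption 2.2. Put $Y=\|\widehat V_{12}-V_{12}\|_2$, and clip the entries of $\widehat V_{12}$ at level $T_j=n^{2j}$.

Since the entries of $V_{12}$ lie in $[0,1]$, clipping changes nothing if $Y\le T_j-1$. The error after clipping is always at most $nT_j$. It is also at most $\sqrt n\,Y$, by comparison of Frobenius norms. So it can exceed $Y$ only if $Y\in(T_j-1,nT_j)$, and these intervals are disjoint.

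Let $\check V$ be the average of the clipped blocks over $1\le j\le\lceil\sqrt n\rceil$. It is entrywise, satisfies $\|\check V-V_{12}\|_2\le2Y$, and has entries of size at most $\exp(C\sqrt n\log n)$. By the probability bound in Lemma B.1(ii), in every experiment
$$
\|\mathbb E\check V-V_{12}\|_2\le\mathbb E\|\check V-V_{12}\|_2\le r':=2\bar r+1/n .
$$

**Step 3: averaging.** Put $E_z=\mathbb E_z\check V$, so that $\|E_z\|_2\le r'$. By Step 1, $(\mathbb E_N\check V)_{ij}=(E_{N_{ij}})_{ij}$.

Fix a good $N$, and let $\pi_z$ be the fraction of its entries that equal $z$. Average over all permutations of its rows and of its columns, which preserve goodness. The average of $\mathbb E_N\check V$ is $\sum_z\pi_zE_z$, and the average of $V_{12}$ is $a\bar N$. By convexity of the norm,
$$
\kappa\theta=\|a\bar N\|_2\le\Big\|a\bar N-\sum_z\pi_zE_z\Big\|_2+\Big\|\sum_z\pi_zE_z\Big\|_2\le2r' .
$$
Since $\theta\ge\rho\ge n^{-1/2}$, we conclude that $\bar r\gtrsim\theta$. ∎

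### B.5 Proof of the sampling term

Take $\mu=0$, $m=\lfloor p/2\rfloor$, $b=\rho/\sqrt s$, $\ell=\ell(b)$ and $a=\kappa\rho/s$. Then $na^2/\ell\le2\kappa^2\log p$. For $\xi\in\{\pm1\}^m$, let $D_\xi=\operatorname{diag}(\xi)$. For a good $N$ of degree $s$, Lemma B.1(i) gives Gaussian noise with autocovariance
$$
w_1I+aw_b\,\mathsf S(D_\xi\widetilde N)+aw_1\,\mathsf S(D_\xi\bar N).
$$
Here $V=I+a\mathsf S(D_\xi N)$, and so $V_{12}\mathbf 1=\kappa\rho\,\xi$. Let $\mathbb P_\xi$ be the mixture of these laws, with $N$ drawn as in Lemma B.2 and conditioned to be good. Let $\mathbb P_\circ$ be the law of standard Gaussian white noise.

**Step 1: a second moment.** We claim that $\int(d\mathbb P_\xi)^2/d\mathbb P_\circ\le e^{m/16}$.

Given $N$, the sample has covariance $I+\Omega_N$, where
$$
\Omega_N=T\otimes a\mathsf S(D_\xi\widetilde N)+I_n\otimes a\mathsf S(D_\xi\bar N),\qquad T=(w_b(t-u))_{t,u\le n}.
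$$
We have $0\preceq T\preceq I$, $\operatorname{tr}T\le n/\ell$ and $\|\Omega_N\|_2\le\kappa$. The inner product in $L^2(\mathbb P_\circ)$ of the likelihood ratios for $N$ and $N'$ is $\det(I-\Omega_N\Omega_{N'})^{-1/2}$.

Products of a centered part with a constant part vanish. The logarithm of this inner product is therefore
$$
\sum_{j\ge1}\frac1j\Big[\operatorname{tr}(T^{2j})\,a^{2j}\operatorname{tr}\{(\widetilde N^\top\widetilde N')^j\}+n(\kappa\rho)^{2j}\Big].
$$
Now $\operatorname{tr}\{(\widetilde N^\top\widetilde N')^j\}=\operatorname{tr}\{(N^\top N')^j\}-s^{2j}$, and $\operatorname{tr}\{(N^\top N')^j\}\ge0$. So the logarithm is at most
$$
(n/\ell)F(N')+2\kappa^2n,\qquad F(G):=-\log\det(I-a^2N^\top G).
$$

Fix a good $N$, and drop the conditioning on $N'$ at the cost of a factor 2. Reveal the permutations in $N'$ one after another, each row by row. Let $G$ be the part revealed so far, and put $R=(I-a^2N^\top G)^{-1}N^\top$. The nonnegative matrix $a^2N^\top G$ has row and column sums at most $1/2$. Hence
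$$
0\le R_{ji}\le8,\qquad \sum_jR_{ji}\le2s .
$$
Adding one to entry $(i,j)$ of $G$ increases $F$ by $-\log(1-a^2R_{ji})\le2a^2R_{ji}$. By convexity, this multiplies $e^{(n/\ell)F}$ by at most $1+p^{32\kappa^2}R_{ji}/8$.

Given the past, $j$ is uniform on $m-i+1$ values. Taking conditional expectations in turn gives
$$
\mathbb E\,e^{(n/\ell)F(N')}\le\prod_{i=1}^m\Big(1+\frac{s\,p^{32\kappa^2}}{m-i+1}\Big)^s\le\exp\{s^2p^{32\kappa^2}(1+\log p)\}.
$$
By (8) and $n\le p$, the exponent is $o(p)$ when $32\kappa^2<1/(4q+1)$. The claim follows for small $\kappa$ and large $n$.

**Step 2: recovering the signs.** Let $\mathcal E_\xi$ be the event $\|\widehat V_{12}\mathbf 1-\kappa\rho\xi\|_2\le\kappa\rho\sqrt m/2$. It holds whenever $\|\widehat V-V\|_2\le\kappa\rho/2$. On $\mathcal E_\xi$, the signs of $\widehat V_{12}\mathbf 1$ differ from $\xi$ in at most $m/4$ places.

By Hoeffding's inequality, the average of $\mathbb P_\circ(\mathcal E_\xi)$ over $\xi$ is at most $e^{-m/8}$. By Cauchy–Schwarz and Step 1, the average of $\mathbb P_\xi(\mathcal E_\xi)$ is at most $e^{-m/32}$. Hence $\mathcal R\gtrsim\rho$. This completes the proofs of Theorems 2.1 and 2.2. ∎

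## Appendix C: Proofs of the corollaries

### C.1 Proof of Corollary 2.1

Each target in Sections B.3 and B.5 has at most $s$ nonzero off-diagonal entries per row, with absolute sum at most $r(s)$. By Hölder's inequality, $\sum_{j\ne i}|V_{ij}|^\alpha\le s^{1-\alpha}r(s)^\alpha$. Taking $s=s_*$ gives the lower bound.

For the upper bound, take $s=s_*+1$ and $r=r(s)\asymp r(s_*)$, so that $c_{n,p}<s^{1-\alpha}r^\alpha$. Minimize (2) over the weakly sparse symmetric matrices of norm at most $C_0$. Steps 1 and 2 of Section A.3 do not use the sparsity of $V$ beyond its feasibility, so (7) still holds.

Let $\Delta'$ retain the diagonal of $\Delta$ and the entries that exceed $r/s$ in absolute value. Since $\sum_{j\ne i}|\Delta_{ij}|^\alpha\le2c_{n,p}$, each row of $\Delta'$ has at most $3s$ nonzero entries, and $\|\Delta-\Delta'\|_2\le2c_{n,p}(r/s)^{1-\alpha}\le2r$. Step 3, applied to the sign pattern of $\Delta'$, gives $\|\Delta'\|_2\lesssim r$. ∎

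### C.2 Proof of Corollary 2.2

Hölder paths satisfy Assumption 2.2 with $\tau=n^{-2\beta}$, which gives the upper bound. For the lower bound, use Sections B.2, B.3 and B.5 with $\tau=cn^{-2\beta}/\log n$.

In the proof of Lemma B.1(ii), a union bound shows that with probability $1-o(1)$,
$$
|y_t|\le C\sigma\sqrt{\log n/\ell},\qquad |\nabla y_t|\le C\sigma\sqrt{\log n/\ell^3}
$$
for all times, coordinates and components. The same geometric sum then gives $|\mu_{t,i}-\mu_{t-h,i}|\le C\sqrt{\tau\log n}\,h^\beta\le(h/n)^\beta$ and $|\mu_{t,i}|\le1$, provided that $c$ is small. Such a path extends from the grid to $[0,1]$ with the same bounds. ∎
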